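\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nv}{\mathsf{v}}
\newcommand{\nE}{\mathsf{e}}
\newcommand{\nb}{\mathsf{b}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\title[Quenched Hypergeometric Functions]{Quenched Hypergeometric Functions of Random Matrices: Rationality and Zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The mean of a hypergeometric function of the Circular Unitary Ensemble has a large $N$ expansion governed by quasimodular forms. We study the random function itself. On compact subsets of an explicit disc it has no zeros with overwhelming probability, and the joint cumulants of its logarithm have expansions in $N^{-2}$ whose coefficients are rational functions. Beyond leading order, these obey a reciprocity law exchanging upper and lower parameters. Under a monotonicity hypothesis satisfied by the Harish-Chandra--Itzykson--Zuber integral, the disc is optimal, and the zeros in any bounded region lie within $O(N^{-2})$, in probability, of a deterministic polar lattice. We compute their displacement from this lattice.
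\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Novak \cite{Novak} proposed evaluating hypergeometric functions of two matrix arguments at a Haar unitary matrix and its inverse. This produces a random analytic function of one variable, and he showed that the large $N$ expansion of its mean is described by quasimodular forms. We ask what a single sample of this function looks like, and whether it has any arithmetic structure of its own.

Near the origin the quasimodular forms are replaced, in every genus, by rational functions with a functional equation. Farther out, for a class of parameters specified below, a typical sample has about $N^2$ zeros in a fixed disc, and we locate each of them to within $O(N^{-3})$. We first describe these results for the matrix exponential function.

\subsection{Annealed integral}
For $U$ in the unitary group $\mathrm{U}_N$, consider the Harish-Chandra--Itzykson--Zuber (HCIZ) integral
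\begin{equation}\label{eqn:HCIZ}
K_N(q,U)=\int_{\mathrm{U}_N}e^{qN\Tr UVU^*V^*}\,\mathrm{d}V ,
\end{equation}
and let $U_N$ be Haar distributed. It is shown in \cite{Novak} that, coefficient by coefficient in $q$,
\begin{equation}\label{eqn:Annealed}
\log\E K_N(q,U_N)\sim\sum_{g=1}^\infty N^{2-2g}\vec F_g(q),\qquad
\vec F_g(q)=\sum_{d=1}^\infty\frac{q^d}{d!}\vec H_g^d .
\end{equation}
Here $\vec H^d_g$ counts tuples $(\pi_1,\pi_2,\tau_1,\dots,\tau_{2g-2})$ in the symmetric group $\mathrm{S}^d$ such that:
\begin{enumerate}
\item $\pi_1\pi_2\pi_1^{-1}\pi_2^{-1}\tau_1\cdots\tau_{2g-2}$ is the identity;
\item each $\tau_i=(k_i\ l_i)$ is a transposition with $k_i<l_i$, and $l_1\leq\dots\leq l_{2g-2}$;
\item $\pi_1,\pi_2,\tau_1,\dots,\tau_{2g-2}$ generate a transitive group.
\end{enumerate}
The first term is $\vec F_1=-\log\phi$, where $\phi(q)=\prod_{n\geq1}(1-q^n)$. The others are quasimodular, in the tradition of \cite{Dijk,BlOk,HIL}. The asymptotics of the mean are pursued further in \cite{Novak:Spherical}.

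\subsection{Quenched integral}
Interchanging the logarithm and the expectation in \eqref{eqn:Annealed} alters the counting problem by one letter. Let $\vec T_g^d$ count the tuples satisfying (1), (2) and
\begin{enumerate}
\item[(3$'$)] $\pi_1,\tau_1,\dots,\tau_{2g-2}$ generate a transitive group.
\end{enumerate}
These encode monotone covers of a torus which remain connected when the torus is cut open along the loop with monodromy $\pi_1$. Put
\begin{equation*}
Q_g(q)=\sum_{d=1}^\infty\frac{q^d}{d!}\vec T_g^d ,
\end{equation*}
and let $\mathcal E_1,\mathcal E_2,\dots$ be independent exponential variables of mean one.

\begin{thm}\label{thm:IntroExpansion}
As a random analytic function on $|q|<1/e$, the integral $K_N(q,U_N)$ converges in law to $\exp\sum_{d\geq1}\mathcal E_dq^d$. For $0\leq q<1/e$ we have the asymptotic expansion
\begin{equation*}
\E\log K_N(q,U_N)\sim\sum_{g=1}^\infty N^{2-2g}Q_g(q).
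\end{equation*}
\end{thm}

The expansion of the individual Taylor coefficients of the HCIZ free energy is due to Goulden, Guay-Paquet and Novak \cite{GGN}. Its analytic validity for arbitrary bounded matrices, on a sufficiently small disc, is the subject of \cite{Novak:Complex}. For typical unitary matrices Theorem \ref{thm:IntroExpansion} reaches the radius $1/e$, which we will see is optimal. Quenched and annealed HCIZ free energies have also been considered in the rank-one regime; see \cite{CDNT} and its references.

The first two orders are
\begin{equation}\label{eqn:FirstOrders}
Q_1(q)=\frac{q}{1-q},\qquad Q_2(q)=\frac{q^2(2+7q+7q^2+3q^3)}{(1-q)^5(1+q)^3}.
\end{equation}
The next theorem is the quenched counterpart of quasimodularity. Let $\vec T_g^{d,<}$ be defined like $\vec T_g^d$, but with $l_1<\dots<l_{2g-2}$ in (2).

\begin{thm}\label{thm:IntroRational}
For $g\geq2$, the series $Q_g$ is a rational function whose poles are roots of unity of order at most $g$. There is a quasipolynomial $t_g$ of degree $4g-4$ such that, for all $d\geq1$,
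\begin{equation*}
t_g(d)=\frac{\vec T_g^d}{d!}\qquad\text{and}\qquad t_g(-d)=\frac{\vec T_g^{d,<}}{d!}.
\end{equation*}
\end{thm}

Thus the continuation of $Q_g$ across the unit circle counts strictly monotone covers. A different reciprocity between monotone and strictly monotone Hurwitz numbers, coming from moments of Wishart matrices, appears in \cite{CDO}.

Our proof uses graph sums of the kind employed for torus covers in \cite{Dijk,BBBM,GM}, with the vertex weights of Hahn and Lewa\'nski \cite{HL}. It also borrows an idea of Cavalieri, Johnson and Markwig \cite{CJM}, who derived the parity of double Hurwitz polynomials by applying Ehrhart reciprocity to a weight vanishing on the boundary of a polytope.

\subsection{Zeros}
The limit in Theorem \ref{thm:IntroExpansion} is analytic and nonvanishing on the whole unit disc, so it gives no indication of what happens at radius $1/e$. Let $\mathcal Z_N$ be the set of solutions $\zeta$ of the equations
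\begin{equation}\label{eqn:IntroLattice}
(N\zeta)^N=-j(j+1)\cdots(j+N-1),\qquad j=1,2,3,\dots.
\end{equation}
This polar lattice is a union of concentric regular $N$-gons, the innermost of which has radius tending to $1/e$. It has on the order of $N^2$ points in any larger disc.

\begin{thm}\label{thm:IntroZeros}
Fix $T>1/e$ and $\delta>0$. There are $c,C>0$ such that, for all large $N$, the following holds with probability at least $1-\delta$. Every zero of $K_N(q,U_N)$ in $|q|\leq T$ is within $CN^{-2}$ of $\mathcal Z_N$. Conversely, for every solution $\zeta$ of \eqref{eqn:IntroLattice} with $|\zeta|\leq T$, there is exactly one zero within $c/N$ of $\zeta$. It is simple, and it lies within $CN^{-3}$ of
\begin{equation*}
\zeta+\frac1{N^2}\sum_{d=1}^\infty|\Tr U_N^d|^2\,
\frac{x^{d+1}(1-y^d)^2-y^{d-1}(1-x^d)^2}{(1-x^dy^d)^2},
\end{equation*}
where $a=(j-1)/N$, $x=\zeta/(1+a)$ and $y=a/\zeta$.
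\end{thm}

The variable $\mathcal E_d$ in Theorem \ref{thm:IntroExpansion} is the limit of $|\Tr U_N^d|^2/d$. So the same random variables determine the function inside the critical circle and the deformation of the lattice outside it.

The proof splits a Young diagram into a rectangle and two small diagrams, as is done in two-dimensional Yang--Mills theory \cite{GT,LM}. The sum over rectangles gives a theta function, much like the sum over filling fractions in \cite{BDE}. This sum is deterministic because $|\det U|=1$. The random sum over the two small diagrams is a Mehler kernel, which does not vanish.

\section{Hypergeometric Functions and Traces}
This section defines the general random hypergeometric function and expands its logarithm in traces of powers.

\subsection{Content products}
We use the scaling of \cite{Novak}. Let
\begin{equation*}
G(x)=\frac{(1+u_1x)\cdots(1+u_mx)}{(1+v_1x)\cdots(1+v_nx)},\qquad m\leq n,
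\end{equation*}
where the parameters are complex and no $v_j$ lies in $(-\infty,0]\cup(1,\infty)$. Write $c(\Box)$ for the content of a cell and $\Y_N$ for the set of Young diagrams with at most $N$ rows. Define
\begin{equation*}
K_N(q,U)=\sum_{\lambda\in\Y_N}q^{|\lambda|}|s_\lambda(U)|^2G_\lambda(1/N),
\qquad G_\lambda(\hbar)=\prod_{\Box\in\lambda}G(\hbar c(\Box)).
\end{equation*}
The integral \eqref{eqn:HCIZ} is the case $G(x)=1/(1+x)$.

For $-1<x\leq0$ let $G^*(x)=\max_{[x,0]}|G|$, and define $R\in(0,1]$ by
\begin{equation*}
\frac1R=\max\left\{\sup_{x\geq0}|G(x)|,\ \exp\int_{-1}^0\log G^*(x)\,\mathrm{d}x\right\}.
\end{equation*}
For the HCIZ integral, $R=1/e$. Write $G_\lambda(\hbar)=\sum_rf_r(\lambda)\hbar^r$.

\begin{lem}\label{lem:Content}
For $\lambda\in\Y_N$ with $d\geq1$ cells and any $M\in\N$,
\begin{equation*}
|G_\lambda(1/N)|\leq R^{-d},\qquad
\Big|G_\lambda(1/N)-\sum_{r<M}\frac{f_r(\lambda)}{N^r}\Big|\leq C_M\frac{d^{2M}}{N^M}R^{-d}.
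\end{equation*}
\end{lem}

\begin{proof}
A cell above the diagonal contributes a factor of modulus at most $1/R$. The other cells in a given column have contents $0,-1,\dots,1-k$ with $k\leq N$. Since $G^*$ is monotone,
\begin{equation*}
\sum_{i=0}^{k-1}\log G^*(-i/N)\leq N\int_{-k/N}^0\log G^*\leq k\int_{-1}^0\log G^* .
\end{equation*}
This proves the first bound.

Choose $\delta>0$ so that $G$ is analytic with $|G(x)|\leq e^{|x|/\delta}$ on $|x|\leq\delta$. Then $|G_\lambda(\hbar)|\leq e$ for $|\hbar|\leq\delta/d^2$, so $|f_r(\lambda)|\leq e(d^2/\delta)^r$. If $N\geq2d^2/\delta$, the second bound follows by summing the tail of the Taylor series. Otherwise, each of the $M+1$ terms on its left side is at most $eR^{-d}(2d^2/(\delta N))^M$ in modulus.
\end{proof}

\subsection{Gaussian traces}
Put $p_d=\Tr U^d$, and for $0<\rho<1$ let
\begin{equation*}
S_\rho=S_\rho(U)=\sum_{d=1}^\infty\rho^d\frac{|p_d|^2}{d}.
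\end{equation*}
The Cauchy identity and orthogonality of characters give
\begin{equation}\label{eqn:Cauchy}
e^{S_\rho}=\sum_\lambda\rho^{|\lambda|}|s_\lambda(U)|^2,\qquad
\E e^{S_\rho(U_N)}\leq\frac1{\phi(\rho)}.
\end{equation}

By the \emph{Gaussian model} we mean $p_d=\sqrt d\,\xi_d$, with $\xi_d$ independent standard complex Gaussians. There $\mathcal E_d=|\xi_d|^2$ is exponential and $\E e^{S_\rho}=1/\phi(\rho)$. The theorem of Diaconis and Shahshahani \cite{DS,DE} says that $\E[p_\alpha\bar p_\beta]$ is the same for $U_N$ as for the Gaussian model whenever $|\alpha|,|\beta|\leq N$.

\subsection{Connected diagrams}\label{sec:Diagrams}
Now regard $p_d$ and $\bar p_d$ as independent indeterminates, and define formal series by
\begin{equation*}
Z=\sum_\lambda q^{|\lambda|}s_\lambda(p)s_\lambda(\bar p)G_\lambda(\hbar)=\sum_{r\geq0}\hbar^rZ_r(q),
\qquad \log Z=\sum_{r\geq0}\hbar^r\Lambda_r(q).
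\end{equation*}
These make sense for any formal series $G(x)=\exp\sum_{j\geq1}\gamma_jx^j$. The Cauchy identity gives $\Lambda_0=\sum_dq^dp_d\bar p_d/d$, and therefore
\begin{equation}\label{eqn:Evolution}
Z=\exp\Big(\sum_{j\geq1}\gamma_j\hbar^j\mathbf C_j\Big)e^{\Lambda_0},
\end{equation}
where $\mathbf C_j$ is the operator multiplying $s_\lambda(p)$ by $\sum_{\Box\in\lambda}c(\Box)^j$.

The bosonic form of this operator is known \cite{LT}, \cite[Section 3]{HL}:
\begin{equation*}
\mathbf C_j=\sum_{k,l\geq1}\frac1{k!\,l!}
\sum_{\substack{a\in\N^k,\ b\in\N^l\\ \sum a_i=\sum b_i}}
P_{j,k+l}(a,b)\prod_{i=1}^kp_{a_i}\prod_{i=1}^lb_i\frac{\partial}{\partial p_{b_i}},
\end{equation*}
where, with $\varsigma(z)=2\sinh(z/2)$,
\begin{equation*}
P_{j,h}(w_1,\dots,w_h)=j!\,[z^j]\,\frac1{\varsigma(z)^2}\prod_{i=1}^h\frac{\varsigma(w_iz)}{w_i}.
\end{equation*}
The polynomial $P_{j,h}$ is even in each variable and has degree at most $j+2-h$. It vanishes unless $h\leq j+2$ and $h\equiv j\pmod 2$.

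Expand \eqref{eqn:Evolution} by the Leibniz rule. A term with $\nv$ operators is recorded by a diagram with vertices $1,\dots,\nv$, numbered in order of application. A vertex coming from $\mathbf C_j$ has \emph{type} $j$. It has outgoing half-edges with weights $a_i$ and incoming half-edges with weights $b_i$, and it contributes $\gamma_j\hbar^jP_{j,k+l}(a,b)/(k!\,l!)$.

A derivative $w\,\partial/\partial p_w$ may act on a variable created at an earlier vertex. This makes an \emph{inner edge}, directed from the earlier vertex to the later, which contributes $w$. Otherwise it acts on $e^{\Lambda_0}$ and leaves an incoming leg, which contributes $q^w\bar p_w$. The surviving variables $p_w$ are outgoing legs.

The contribution of a diagram is multiplicative over its components and depends only on the relative order of the vertices in each. By the exponential formula, $\log Z-\Lambda_0$ is the sum over \emph{connected} diagrams, weighted by $1/\nv!$.

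A connected diagram contributing to $\Lambda_r$ has at most $r+2\nv$ half-edges and at least $\nv-1$ inner edges, hence at most $r+2$ legs. If it contributes to the coefficient of $q^d$, then its incoming legs have total weight $d$, as do its outgoing legs, and all its weights are at most $d$. Now take $p_w$ and $\bar p_w$ to be complex conjugates. Since $|p_w|\leq(wS_\rho)^{1/2}\rho^{-w/2}$, we obtain
\begin{equation}\label{eqn:LambdaBound}
\big|[q^d]\Lambda_r\big|\leq C_rd^{C_r}\rho^{-d}(1+S_\rho)^{1+r/2}.
\end{equation}

\section{Asymptotics of Quenched Cumulants}
Here we prove Theorem \ref{thm:IntroExpansion} for general parameters, complex $q$, and cumulants of every order.

\subsection{A deterministic estimate}
We begin with a fixed matrix whose traces are not too large.

\begin{prop}\label{prop:Disc}
Let $0<\rho<1$, $0<\varepsilon<\rho R$, $A>0$ and $M\in\N$. For large $N$, and every $U\in\mathrm U_N$ with $S_\rho(U)\leq A\log N$, the function $K_N(q,U)$ has no zeros in $|q|\leq\varepsilon$. Uniformly in such $q$ and $U$,
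\begin{equation*}
\log K_N(q,U)=\sum_{r=0}^MN^{-r}\Lambda_r(q)+O(N^{-M}).
\end{equation*}
\end{prop}

\begin{proof}
Fix an integer $M'>M+2A$. Since $s_\lambda(U)=0$ for $\lambda\notin\Y_N$, Lemma \ref{lem:Content} and \eqref{eqn:Cauchy} give
\begin{equation*}
K_N=\sum_{r<M'}N^{-r}Z_r+O(N^{-M'}e^{S_\rho}).
\end{equation*}
Multiply by $e^{-\Lambda_0}$. As $|\Lambda_0|\leq S_\rho$, the error becomes $O(N^{-M})$.

For $r<M'$, the function $e^{-\Lambda_0}Z_r$ is the coefficient of $\hbar^r$ in
\begin{equation*}
X(\hbar)=\exp\sum_{1\leq i<M'}\hbar^i\Lambda_i .
\end{equation*}
By \eqref{eqn:LambdaBound}, $\Lambda_i=O((\log N)^{2i})$ for $i\geq1$, so $X$ is bounded on $|\hbar|\leq(\log N)^{-2}$. Cauchy's estimate gives $e^{-\Lambda_0}K_N=X(1/N)+O(N^{-M})$, which is $1+o(1)$. Take the principal logarithm, and note that the terms with $M<i<M'$ are $O(N^{-M})$.
\end{proof}

\subsection{Expansion of cumulants}
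Write $\kappa_k$ for the joint cumulant of $k$ random variables. In the Gaussian model, define power series $Q_{g,k}$ by
\begin{equation}\label{eqn:DefQ}
\kappa_k\big(\log Z(q_1),\dots,\log Z(q_k)\big)=\sum_{g=1}^\infty\hbar^{2g-2}Q_{g,k}(q_1,\dots,q_k\,|\,G).
\end{equation}
Only even powers of $\hbar$ occur, because a diagram contributing to $\Lambda_r$ has a number of legs congruent to $r$ modulo two. By \eqref{eqn:LambdaBound}, these series converge in the unit polydisc. Since $\Lambda_0=\sum\mathcal E_dq^d$,
\begin{equation*}
Q_{1,k}=(k-1)!\,\frac{q_1\cdots q_k}{1-q_1\cdots q_k}.
\end{equation*}

Fix $0<\varepsilon<R$. If $K_N(q,U_N)$ has no zeros in $|q|\leq\varepsilon$, let $L_N(q)$ be its logarithm, normalized by $L_N(0)=0$. Otherwise set $L_N=0$.

\begin{thm}\label{thm:Expansion}
The probability that $K_N(q,U_N)$ has a zero in $|q|\leq\varepsilon$ is $O(N^{-A})$ for every $A$. On $|q|<\varepsilon$, the random analytic function $L_N$ converges in law to $\sum_d\mathcal E_dq^d$. For every $k\geq1$,
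\begin{equation*}
\kappa_k\big(L_N(q_1),\dots,L_N(q_k)\big)\sim\sum_{g=1}^\infty N^{2-2g}Q_{g,k}(q_1,\dots,q_k\,|\,G),
\end{equation*}
uniformly on compact subsets of $|q_1|,\dots,|q_k|<\varepsilon$. If $G>0$ on $(-1,\infty)$ and all $q_i\geq0$, the same expansion holds with the real logarithm of $K_N(q_i,U_N)$ in place of $L_N(q_i)$.
\end{thm}

\begin{proof}
Choose $\rho\in(\varepsilon/R,1)$. By \eqref{eqn:Cauchy}, the event $S_\rho>A\log N$ has probability $O(N^{-A})$. The first claim follows from Proposition \ref{prop:Disc}.

Lemma \ref{lem:Content} gives $|K_N|\leq e^{S_\rho}$ on $|q|\leq\varepsilon$. By the Borel--Carath\'eodory inequality, $|L_N|\leq CS_\rho$ on any smaller disc. On that disc, the difference
\begin{equation*}
L_N-\sum_{r=0}^MN^{-r}\Lambda_r
\end{equation*}
is thus always $O((1+S_\rho)^{1+M/2})$. Outside an event of probability $O(N^{-A})$, with $A$ arbitrary, it is $O(N^{-M})$. Each moment of $S_\rho$ is bounded in $N$. Hence the supremum of the difference is $O(N^{-M})$ in every $L^p$ with $p<\infty$.

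By multilinearity and H\"older's inequality, it remains to compare the joint cumulants of $\Lambda_{r_1}(q_1),\dots,\Lambda_{r_k}(q_k)$ for $U_N$ and for the Gaussian model. Truncate each of these series at degree $\lfloor N/k\rfloor$. By \eqref{eqn:LambdaBound}, the change is exponentially small in $L^p$ in both models. The cumulants of the truncations agree exactly by the Diaconis--Shahshahani theorem. This proves the expansion.

We have also shown that $L_N-\Lambda_0\to0$ in probability. The traces converge jointly in law to the Gaussian model by the method of moments, and \eqref{eqn:LambdaBound} controls the tail of $\Lambda_0$. This gives the limit law.

In the positive case, $0\leq\log K_N(q_i,U_N)\leq S_\rho$. This variable equals $L_N(q_i)$ outside an event of probability $O(N^{-A})$, which proves the last claim.
\end{proof}

For $G=1$, the function $K_N$ is the normalizing constant of a Schur measure and $\log K_N=\Lambda_0$ exactly. In that case the theorem is a direct consequence of \cite{DS,DE}, and we claim no novelty for it.

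\subsection{Hurwitz numbers}\label{sec:Hurwitz}
Take $G(x)=1/(1+x)$. By the Jucys--Murphy description of content polynomials, $d!\,[q^d\hbar^r]Z$ is $(-1)^r$ times the sum of $p_{\sigma_1}\bar p_{\sigma_2}$ over factorizations $\sigma_1\sigma_2\tau_1\cdots\tau_r$ of the identity in $\mathrm S^d$ with $\tau_1,\dots,\tau_r$ monotone. Here $p_\sigma$ is the power sum indexed by the cycle type of $\sigma$. Passing to $\log Z$ retains the transitive factorizations \cite{GGN}, since monotone sequences on disjoint orbits merge in exactly one way.

In the Gaussian model, $\E[p_{\sigma_1}\bar p_{\sigma_2}]$ is the order of the centralizer of $\sigma_1$ if the cycle types agree, and zero otherwise. This is the number of $\pi_2$ with $\sigma_2=\pi_2\sigma_1^{-1}\pi_2^{-1}$. Set $\pi_1=\sigma_1$. Since $\sigma_2$ belongs to the group generated by the other factors, transitivity is condition (3$'$). Thus $Q_{g,1}=Q_g$, and Theorem \ref{thm:IntroExpansion} follows.

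The same argument applies to $G(x)=1+x$, with strictly monotone sequences, and gives
\begin{equation}\label{eqn:Strict}
Q_{g,1}(q\,|\,1+x)=\sum_{d=1}^\infty\frac{q^d}{d!}\vec T_g^{d,<}.
\end{equation}

\section{Rationality}
We now extend Theorem \ref{thm:IntroRational} to all the series $Q_{g,k}$. Throughout this section $G$ is any formal power series with constant term one.

\subsection{Stanley's reciprocity theorem}
We use the following facts from \cite[Section 4.5]{Stanley}. Let $\mathcal C$ be the cone of nonnegative solutions of a homogeneous linear system with integer coefficients. Suppose that it has dimension $\nb$ and contains a strictly positive vector. Let $f(z)$ be the sum of $z^w$ over its integer points, and let $f^\circ(z)$ be the sum over its strictly positive integer points. Each is a finite sum of polynomials divided by at most $\nb$ factors $1-z^w$, with $w$ primitive on an extreme ray. Moreover,
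\begin{equation}\label{eqn:Stanley}
f^\circ(z^{-1})=(-1)^{\nb}f(z).
\end{equation}

Let $\Gamma$ be a connected directed graph with $\nv$ vertices and $\nE\geq1$ edges, loops and multiple edges allowed. A \emph{circulation} is an edge weighting for which inflow equals outflow at each vertex. For a polynomial $P$ which is odd in each edge variable, let
\begin{equation*}
I_\Gamma(z)=\sum_wP(w)\prod_ez_e^{w_e},
\end{equation*}
summed over positive integer circulations. If there are none, $I_\Gamma=0$. Otherwise the nonnegative circulations form a cone of dimension $\nb=\nE-\nv+1$, whose extreme rays are spanned by the indicator vectors of the simple directed cycles.

Put $\vartheta_e=z_e\partial/\partial z_e$. Since $P$ vanishes when any coordinate does,
\begin{equation*}
I_\Gamma=P(\vartheta)f^\circ=P(\vartheta)f.
\end{equation*}
Thus $I_\Gamma$ is a sum of fractions, each with at most $\nb+\deg P$ denominator factors $1-\prod_{e\in O}z_e$, where $O$ is a simple directed cycle. Inversion of the variables changes $\vartheta$ to $-\vartheta$, and $P(-\vartheta)=(-1)^{\nE}P(\vartheta)$. Hence \eqref{eqn:Stanley} gives
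\begin{equation}\label{eqn:GraphReciprocity}
I_\Gamma(z^{-1})=(-1)^{\nE+\nb}I_\Gamma(z)=(-1)^{\nv+1}I_\Gamma(z).
\end{equation}

\subsection{Closed diagrams}
Fix $g\geq2$ and put $r=2g-2$. We compute \eqref{eqn:DefQ} by Wick's rule. For each $i$, choose from $\log Z(q_i)$ either $\Lambda_0(q_i)$ or a connected diagram. Then pair every factor $p_w$ with a factor $\bar p_w$, each pair contributing $w$. The cumulant retains the pairings which connect all $k$ choices.

Since $r>0$, at least one choice is a diagram. Each copy of $\Lambda_0$ therefore lies on a chain of pairings from an outgoing leg to an incoming leg. Replace every such chain, including those with no copy of $\Lambda_0$, by one \emph{outer edge}. A chain through $h$ copies of $\Lambda_0$ contributes $w^{h+1}w^{-h}z_e^w=wz_e^w$, where $z_e$ is a nonconstant monomial in $q_1,\dots,q_k$. Set $z_e=1$ on inner edges. We obtain a finite sum over connected graphs,
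\begin{equation}\label{eqn:GraphSum}
Q_{g,k}=\sum_\Gamma c_\Gamma\prod_v\gamma_{j_v}\,I_\Gamma(z),\qquad
P(w)=\prod_ew_e\prod_vP_{j_v,h_v}(w).
\end{equation}
Here $j_v$ and $h_v$ are the type and valence of $v$, we have $\sum j_v=r$, and the $c_\Gamma$ are positive rational numbers independent of $G$. The polynomial $P$ is odd in each variable.

Inner edges increase the vertex number, so every directed cycle contains an outer edge. Consequently no denominator of $I_\Gamma$ vanishes identically under our specialization of $z$, and \eqref{eqn:GraphReciprocity} survives it.

\begin{thm}\label{thm:Rational}
For $g\geq2$ and $k\geq1$, the series $Q_{g,k}$ is a rational function, with denominator a product of factors $1-q_1^{a_1}\cdots q_k^{a_k}$. It satisfies
\begin{equation*}
Q_{g,k}(q_1^{-1},\dots,q_k^{-1}\,|\,G)=-Q_{g,k}(q_1,\dots,q_k\,|\,1/G).
\end{equation*}
The poles of $Q_{g,1}$ lie at roots of unity of order at most $g$ and have multiplicity at most $4g-3$. If $G'(0)\neq0$, the pole at $q=1$ has multiplicity exactly $4g-3$.
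\end{thm}

\begin{proof}
Rationality follows from \eqref{eqn:GraphSum}. Replacing $G$ by $1/G$ negates every $\gamma_j$, which multiplies the term of $\Gamma$ by $(-1)^{\nv}$. Together with \eqref{eqn:GraphReciprocity}, this gives the functional equation.

Now let $k=1$, so that $z_e=q$ on every outer edge. The inner edges already connect $\Gamma$, so there are at most $\nb$ outer edges. From $2\nE=\sum h_v\leq r+2\nv$ we get $\nb\leq g$. Every denominator factor is therefore $1-q^a$ with $1\leq a\leq g$. Furthermore,
\begin{equation*}
\nb+\deg P\leq(\nE-\nv+1)+\nE+\sum_v(j_v+2-h_v)=r+\nv+1\leq4g-3 .
\end{equation*}

Equality requires $\nv=r$, so that every vertex has type one and $P=\prod w_e$. Each such graph contributes $\gamma_1^r$ times a series with nonnegative coefficients. One of them is the necklace in which an edge splits and rejoins $g-1$ times, closed by a single outer edge. For this graph,
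\begin{equation*}
I_\Gamma=\sum_{d\geq1}\Big(d\sum_{a+b=d}ab\Big)^{g-1}q^d=\sum_{d\geq1}\Big(\frac{d^4-d^2}{6}\Big)^{g-1}q^d ,
\end{equation*}
which has a pole of multiplicity $4g-3$ at $q=1$.
\end{proof}

For hypergeometric $G$, passing to $1/G$ exchanges the upper and lower parameters.

To deduce Theorem \ref{thm:IntroRational}, observe that the functional equation forces $Q_g(\infty)=0$. Partial fractions then show that $[q^d]Q_g$ is a quasipolynomial $t_g(d)$ of degree $4g-4$ for all $d\geq0$, and that $\sum_{d\geq1}t_g(-d)q^d=-Q_g(1/q)$. By the functional equation, the last expression is the series \eqref{eqn:Strict}.

Summing over all cumulants recovers the quasimodular forms in \eqref{eqn:Annealed}. As formal power series,
\begin{equation*}
\vec F_g(q)=\sum_{k=1}^\infty\frac1{k!}\,Q_{g,k}\big(q,\dots,q\,|\,1/(1+x)\big).
\end{equation*}

\subsection{Genus two}
We have $P_{1,3}=1$, $P_{2,4}=2$ and $P_{2,2}(w,w)=(w^2-1)/6$. The graphs contributing to $Q_{2,1}$ are the theta graph and a single vertex with one or two loops. They give
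\begin{align*}
Q_{2,1}&=\frac{\gamma_1^2}4\sum_{a,b\geq1}ab(a+b)q^{a+b}(2+q^a+q^b)\\
&\qquad+\gamma_2\bigg(\sum_{a\geq1}\frac{a^3-a}6q^a+\Big(\sum_{a\geq1}aq^a\Big)^2\bigg)\\
&=\gamma_1^2\,\frac{q^2(1+5q+7q^2+5q^3+q^4)}{(1-q)^5(1+q)^3}+\gamma_2\,\frac{2q^2}{(1-q)^4}.
\end{align*}
The values $\gamma_1=-1$ and $\gamma_2=1/2$ yield \eqref{eqn:FirstOrders}. In particular $t_2(2)=2$ and $t_2(3)=11$, while $t_2(-2)=0$ and $t_2(-3)=3$. The last value reflects the $18=3\cdot3!$ noncommuting ordered pairs in $\mathrm S^3$.

\section{Zeros}
This section proves a deterministic and more general form of Theorem \ref{thm:IntroZeros}.

\subsection{The lattice}
Put $H=1/G$. We call $G$ \emph{regular} if $H$ is real with no poles on $[-1,\infty)$, and
\begin{equation*}
H(-1)=0,\qquad H'>0\text{ on }(-1,\infty),\qquad H(+\infty)=+\infty .
\end{equation*}
This holds when $m=0$, $v_1=1$ and all $v_j\in(0,1]$, so it covers the matrix exponential and Bessel functions. For regular $G$ the function $K_N$ is entire.

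Define radii $R_0=0<R_1<R_2<\cdots$, depending on $N$, and a function $\omega$ by
\begin{equation*}
R_j^N=\prod_{i=1}^NH\Big(\frac{j-i}N\Big),\qquad \omega(a)=\frac{H(a-1)}{H(a)} .
\end{equation*}
Then $(R_j/R_{j+1})^N=\omega(j/N)$. Since $R=\exp\int_{-1}^0\log H$ and $H$ increases, we have $R_1\geq R$ and $R_1\to R$. Let $\mathcal Z_N$ be the set of solutions of $\zeta^N=-R_j^N$, $j\geq1$.

Finally, put
\begin{equation*}
x=\frac q{H(a)},\qquad y=\frac{H(a-1)}q,
\end{equation*}
so that $xy=\omega(a)$. When $|x|,|y|<1$, let
\begin{equation*}
\Phi(q,a)=\sum_{d=1}^\infty\frac{|p_d|^2}{d}\,\frac{x^d+y^d-2x^dy^d}{1-x^dy^d}.
\end{equation*}

\begin{thm}\label{thm:Zeros}
Let $G$ be regular and $T>R$. There are $\rho\in(0,1)$ and $c>0$ such that, for each $A>0$, the following holds for all large $N$ and all $U\in\mathrm U_N$ with $S_\rho(U)\leq A$.
\begin{enumerate}
\item Every zero of $K_N(q,U)$ in $|q|\leq T$ is within $O(N^{-2})$ of $\mathcal Z_N$.
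\item If $\zeta\in\mathcal Z_N$ and $|\zeta|=R_j\leq T$, then the disc $|q-\zeta|\leq c/N$ contains exactly one zero, counted with multiplicity. This zero is
\begin{equation*}
\zeta-\frac{\zeta}{N^2}\,\frac{\partial\Phi}{\partial a}\Big(\zeta,\frac{j-1}N\Big)+O(N^{-3}).
\end{equation*}
\end{enumerate}
The implied constants depend only on $G$, $T$ and $A$.
\end{thm}

By \eqref{eqn:Cauchy}, the hypothesis on $U_N$ fails with probability at most $e^{-A}/\phi(\rho)$. Theorem \ref{thm:IntroZeros} follows on taking $H(x)=1+x$ and differentiating. Since $R_1\to R$, the radius $R$ in Theorem \ref{thm:Expansion} is optimal for regular $G$. We do not claim optimality for other parameters.

The proof of Theorem \ref{thm:Zeros} occupies the rest of the paper.

\subsection{Rational characters}
For Young diagrams $\mu,\nu$, define
\begin{align*}
s_{[\mu,\nu]}&=\sum_\eta(-1)^{|\eta|}s_{\mu/\eta}(p)s_{\nu/\eta'}(\bar p)\\
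&=\exp\Big(-\sum_{d\geq1}d\,\frac{\partial^2}{\partial p_d\,\partial\bar p_d}\Big)s_\mu(p)s_\nu(\bar p).
\end{align*}
The two expressions agree by the dual Cauchy identity. By Koike's theorem \cite{Koike}, if $\ell(\mu)+\ell(\nu)\leq N$ then this polynomial in the traces is the character of $\mathrm U_N$ with highest weight $(\mu_1,\mu_2,\dots,-\nu_2,-\nu_1)$.

\begin{lem}\label{lem:Mehler}
For $|x|,|y|<1$, the sum $\M(x,y)=\sum_{\mu,\nu}x^{|\mu|}y^{|\nu|}|s_{[\mu,\nu]}|^2$ over all pairs of diagrams is
\begin{equation*}
\M(x,y)=\frac1{\phi(xy)}\exp\sum_{d=1}^\infty\frac{|p_d|^2}{d}\,\frac{x^d+y^d-2x^dy^d}{1-x^dy^d}.
\end{equation*}
\end{lem}

\begin{proof}
We may replace the Schur functions in each degree by the normalized power sums, since the change of basis is real orthogonal. The sum then factors over $d$. With $\xi=p_d/\sqrt d$, $X=x^d$ and $Y=y^d$, the $d$th factor is
\begin{equation*}
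\sum_{i,j\geq0}\frac{X^iY^j}{i!\,j!}|h_{ij}|^2,\qquad h_{ij}=e^{-\partial_\xi\partial_{\bar\xi}}\xi^i\bar\xi^j .
\end{equation*}
This is the classical Mehler sum for complex Hermite polynomials.

To evaluate it, write $h_{ij}=\E(\xi+w)^i(\bar\xi-\bar w)^j$ with $w$ a standard complex Gaussian, and use $\sum\bar h_{ij}u^iv^j/(i!\,j!)=e^{u\bar\xi+v\xi-uv}$. The factor becomes
\begin{multline*}
\E\exp\big(X\bar\xi(\xi+w)+Y\xi(\bar\xi-\bar w)-XY(\xi+w)(\bar\xi-\bar w)\big)\\
=\frac1{1-XY}\exp\Big(|\xi|^2\,\frac{X+Y-2XY}{1-XY}\Big).
\end{multline*}
This proves the lemma as an identity of power series. The series converge because the right side is analytic in the bidisc.
\end{proof}

\subsection{Diagrams near a rectangle}
Fix $B>1$ with $H(B-1)\geq e^2(T+1)$. By regularity,
\begin{equation*}
2b:=\inf_{(-1,B]}H'/H>0,\qquad \omega_*:=\max_{[0,B]}\omega<1 .
\end{equation*}
Let $J\geq0$ satisfy $R_J\leq T$, and put $a=J/N$. Then $a<B$, since $H(a-1)\leq R_J$. Set
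\begin{equation*}
t_+=(q/R_{J+1})^N,\qquad t_-=(R_J/q)^N,\qquad\text{so that}\quad t_+t_-=\omega(a).
\end{equation*}
We work in the annulus
\begin{equation*}
\mathcal A_J=\{q: R/2\leq|q|\leq T+1,\ |t_+|\leq2,\ |t_-|\leq2\}.
\end{equation*}
All estimates are for large $N$, and are uniform in $J$ and $q\in\mathcal A_J$.

Let $W(\lambda)=q^{|\lambda|}G_\lambda(1/N)$, and let $W_J$ be the weight of the rectangle with $N$ rows and $J$ columns. Suppose $\lambda\in\Y_N$ has column heights $\ell_1\geq\ell_2\geq\cdots$, of which exactly $J+k$ exceed $N/2$. Let $\mu$ have columns $\ell_{J+k+1},\ell_{J+k+2},\dots$, and let $\nu$ have columns $N-\ell_{J+k},\dots,N-\ell_1$. Then $s_\lambda(U)=(\det U)^{J+k}s_{[\mu,\nu]}$.

The map $\lambda\mapsto(k,\mu,\nu)$ is a bijection onto the triples satisfying
\begin{equation}\label{eqn:Admissible}
J+k\geq0,\qquad\nu_1\leq J+k,\qquad\ell(\mu)\leq N/2,\qquad\ell(\nu)<N/2 .
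\end{equation}
Put $w_{k\mu\nu}=W(\lambda)/W_J$ for these triples and $w_{k\mu\nu}=0$ for all others. Since $|\det U|=1$,
\begin{equation}\label{eqn:TripleSum}
\frac{K_N(q,U)}{W_J}=\sum_{k,\mu,\nu}w_{k\mu\nu}\,|s_{[\mu,\nu]}|^2 .
\end{equation}
Write $D=|k|+|\mu|+|\nu|$ for the size of a triple.

\begin{lem}\label{lem:Domination}
There are $C>0$ and $\rho_0<1$, depending only on $G$ and $T$, such that $|w_{k\mu\nu}|\leq C\rho_0^D$.
\end{lem}

\begin{proof}
Let $g_j(\ell)=\sum_{i=1}^\ell\log\big(|q|/H((j-i)/N)\big)$. Then $\log|w_{k\mu\nu}|=\sum_j\Delta_j$, where
\begin{equation*}
\Delta_j=\begin{cases}g_j(\ell_j)-g_j(N),&j\leq J,\\ g_j(\ell_j),&j>J.\end{cases}
\end{equation*}
Put $\epsilon_j=1-\ell_j/N$ for $j\leq J$ and $\epsilon_j=\ell_j/N$ for $j>J$. Put also $d_j=\min(\ell_j,N-\ell_j)$. Then $\sum\epsilon_j\geq|k|/2$ and $\sum d_j=|\mu|+|\nu|$.

For $j>BN$, the choice of $B$ gives $\Delta_j\leq-2\ell_j\leq-\epsilon_j-d_j$.

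For $j\leq BN$, the second differences of $g_j$ on $\{0,\dots,N\}$ are at least $2b/N$. Hence
\begin{equation*}
g_j(\ell)\leq\frac\ell Ng_j(N)-b\,\frac{\ell(N-\ell)}N .
\end{equation*}
Now $g_j(N)=N\log(|q|/R_j)$. Put $n_j=J-j$ for $j\leq J$ and $n_j=j-J-1$ for $j>J$. Since $|t_\pm|\leq2$, the quantity $\log(2\omega_*^{n_j})$ is an upper bound for $-g_j(N)$ in the first case and for $g_j(N)$ in the second. In both cases,
\begin{equation*}
\Delta_j\leq\epsilon_j\log(2\omega_*^{n_j})-\tfrac b2d_j .
\end{equation*}
The logarithm is at most $-1$ for all but boundedly many $j$, and $0\leq\epsilon_j\leq1$. Summing over $j$ gives
\begin{equation*}
\log|w_{k\mu\nu}|\leq C-\tfrac12|k|-\min(1,\tfrac b2)(|\mu|+|\nu|).\qedhere
\end{equation*}
\end{proof}

Next we expand the weights. Holding $q$, $a$ and $t_\pm$ fixed, define functions of a complex variable $\hbar$ by
\begin{align*}
\theta_{\pm k}(\hbar)&=t_\pm^k\prod_{i=1}^{k-1}\omega(a\pm i\hbar)^{k-i}\qquad(k\geq0),\\
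F_{k\mu\nu}(\hbar)&=\theta_k(\hbar)\prod_{\Box\in\mu}\frac q{H(a+\hbar k+\hbar c(\Box))}
\prod_{\Box\in\nu}\frac{H(a-1+\hbar k-\hbar c(\Box))}q .
\end{align*}

\begin{lem}\label{lem:Taylor}
There are $C>0$ and $\rho\in(1/2,1)$, depending only on $G$ and $T$, such that $|x|,|y|\leq\rho$ and, for every triple,
\begin{gather*}
|F_{k\mu\nu}(0)|+|F_{k\mu\nu}'(0)|\leq C\rho^D,\\
\big|w_{k\mu\nu}-F_{k\mu\nu}(0)-N^{-1}F_{k\mu\nu}'(0)\big|\leq CN^{-2}\rho^D .
\end{gather*}
\end{lem}

\begin{proof}
The radius $R_{J+1}$ is the geometric mean of $H(a-i/N)$ over $0\leq i<N$, and $R_J$ is that of $H(a-1+i/N)$. Using $H'/H\geq2b$ and $|t_\pm|\leq2$, we get
\begin{equation*}
|x|,|y|\leq2^{1/N}e^{-b(N-1)/N}.
\end{equation*}
For $J=0$ we simply have $y=0$.

By compactness there are $\delta>0$ and $\rho_1\in(\rho_0,1)$ such that $q/H(a+z)$, $H(a-1+z)/q$ and $\omega(a+z)$ are analytic and bounded by $\rho_1$ on $|z|\leq\delta$. For $|\hbar|\leq\delta/(D+1)$ it follows that
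\begin{equation}\label{eqn:FBound}
|F_{k\mu\nu}(\hbar)|\leq2^{|k|}\rho_1^{\binom{|k|}2+|\mu|+|\nu|}\leq C\rho_1^D .
\end{equation}
In particular $|F_{k\mu\nu}'(0)|\leq C(D+1)\rho_1^D$.

We claim that $w_{k\mu\nu}=F_{k\mu\nu}(1/N)$ whenever $D\leq\sqrt N$. Suppose first that \eqref{eqn:Admissible} holds. Then $\theta_k(1/N)=W_{J+k}/W_J$. A cell of $\mu$ adds a cell of content $J+k+c(\Box)$ to the rectangle, and a cell of $\nu$ removes one of content $J+k-N-c(\Box)$. This proves the claim in that case.

If \eqref{eqn:Admissible} fails and $D\leq\sqrt N$, then one of its first two conditions fails. If $J+k<0$, then $\theta_k(1/N)$ contains the factor $\omega(0)=0$ when $J\geq1$, and the factor $t_-=0$ when $J=0$. If $\nu_1>J+k\geq0$, then the first row of $\nu$ has a cell of content $J+k$, which contributes $H(-1)=0$. The claim follows.

For $D\leq\sqrt N$, Cauchy's estimate and \eqref{eqn:FBound} now bound the error by $CN^{-2}(D+1)^2\rho_1^D$. For $D>\sqrt N$, Lemma \ref{lem:Domination} and \eqref{eqn:FBound} bound it by $C(D+1)\rho_1^D\leq CN^{-2}(D+1)^5\rho_1^D$. Any $\rho$ with $\max(\rho_1,1/2)<\rho<1$ will do.
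\end{proof}

\subsection{Location of the zeros}
Assume now that $S_\rho(U)\leq A$. By Lemma \ref{lem:Mehler}, $\M(\rho,\rho)$ is bounded, and
\begin{equation*}
\M=\M(x,y)=\frac{e^{\Phi(q,a)}}{\phi(\omega)},\qquad\omega=\omega(a),
\end{equation*}
is bounded away from zero and infinity.

We have $F_{k\mu\nu}(0)=\theta_k(0)x^{|\mu|}y^{|\nu|}$ and
\begin{equation*}
F_{k\mu\nu}'(0)=\theta_k'(0)x^{|\mu|}y^{|\nu|}+k\theta_k(0)\,\partial_a\big(x^{|\mu|}y^{|\nu|}\big)+\theta_k(0)F_{0\mu\nu}'(0).
\end{equation*}
Inserting Lemma \ref{lem:Taylor} into \eqref{eqn:TripleSum} therefore gives
\begin{equation}\label{eqn:Main}
\frac{K_N}{W_J\M}=\Theta\cdot\big(1+O(N^{-1})\big)+\frac1N\big(\Theta_1\,\partial_a\log\M+\Theta_2\big)+O(N^{-2}),
\end{equation}
where
\begin{equation*}
\Theta=\sum_{k\in\Z}\theta_k(0),\qquad\Theta_1=\sum_{k\in\Z}k\theta_k(0),\qquad\Theta_2=\sum_{k\in\Z}\theta_k'(0).
\end{equation*}
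These three sums and $\partial_a\log\M$ are bounded, so the right side of \eqref{eqn:Main} is $\Theta+O(N^{-1})$. The Jacobi triple product identity reads
\begin{equation}\label{eqn:Triple}
\Theta=\phi(\omega)\prod_{i\geq0}(1+t_+\omega^i)(1+t_-\omega^i).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:Zeros}]
Let $q$ be a zero with $|q|\leq T$. Since $\rho>1/2$, Proposition \ref{prop:Disc} gives $|q|>R/2$. Choose $J$ with $R_J\leq|q|<R_{J+1}$, so that $|t_\pm|\leq1$. By \eqref{eqn:Main} and \eqref{eqn:Triple},
\begin{equation*}
(1+t_+)(1+t_-)=O(N^{-1}).
\end{equation*}
One of $t_\pm$ has modulus at most $\sqrt{\omega_*}$, so the other is $-1+O(N^{-1})$. Taking $N$th roots proves (1).

For (2), take $J=j-1$. Fix $s_0>0$ with $e^{s_0}\leq2$ and $e^{s_0}\omega_*<1$, and write $q=\zeta e^{s/N}$ with $|s|\leq s_0$. This region lies in $\mathcal A_J$ and contains a disc $|q-\zeta|\leq c/N$. In it $t_+=-e^s$ and $t_-=-\omega e^{-s}$, so
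\begin{equation*}
\theta_k(0)=(-1)^ke^{ks}\omega^{k(k-1)/2},\qquad k\in\Z .
\end{equation*}
By \eqref{eqn:Triple}, $\Theta$ is $1-e^s$ times a function bounded away from zero. Rouch\'e's theorem shows that $K_N$ has exactly one zero in the region, and \eqref{eqn:Main} shows that it has $s=O(N^{-1})$.

It remains to evaluate the correction in \eqref{eqn:Main} at $s=0$. There $\Theta=0$, and differentiating \eqref{eqn:Triple} gives
\begin{equation*}
\Theta_1=\partial_s\Theta=-\phi(\omega)^3 .
\end{equation*}
Since $\sum_{i=1}^{k-1}i(k-i)=(k^3-k)/6$, at $s=0$ we also have
\begin{equation*}
\theta_k'(0)=\frac{k+1}3\,\partial_a\Big((-1)^k\omega(a)^{k(k-1)/2}\Big),\qquad k\in\Z .
\end{equation*}
Summing over $k$ gives $\Theta_2=-\tfrac13\partial_a\big(\phi(\omega)^3\big)=\Theta_1\,\partial_a\log\phi(\omega)$. This cancels the contribution of the factor $1/\phi(\omega)$ in $\M$, leaving
\begin{equation*}
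\Theta_1\,\partial_a\log\M+\Theta_2=-\phi(\omega)^3\,\partial_a\Phi(\zeta,a)\qquad\text{at }s=0.
\end{equation*}
The left side is a bounded analytic function of $s$, so it changes by $O(N^{-1})$ when $s=O(N^{-1})$. At the zero, \eqref{eqn:Main} therefore becomes
\begin{equation*}
0=-\phi(\omega)^3\Big(s+\frac1N\,\partial_a\Phi(\zeta,a)\Big)+O(N^{-2}).
\end{equation*}
Solving for $s$ and substituting in $q=\zeta e^{s/N}$ proves (2).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BlOk} S. Bloch and A. Okounkov, \emph{The character of the infinite wedge representation}, Adv. Math. 149 (2000).

\bibitem{BBBM} J. B\"ohm, K. Bringmann, A. Buchholz and H. Markwig, \emph{Tropical mirror symmetry for elliptic curves}, J. Reine Angew. Math. 732 (2017).

\bibitem{BDE} G. Bonnet, F. David and B. Eynard, \emph{Breakdown of universality in multi-cut matrix models}, J. Phys. A 33 (2000).

\bibitem{CJM} R. Cavalieri, P. Johnson and H. Markwig, \emph{Wall crossings for double Hurwitz numbers}, Adv. Math. 228 (2011).

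\bibitem{CDNT} B. Collins, N. Delporte, M. Nagatsu and R. Toriumi, \emph{Rank-one HCIZ integrals and multiplicative convolutions}, arXiv:2610.02892.

\bibitem{CDO} F. D. Cunden, A. Dahlqvist and N. O'Connell, \emph{Integer moments of complex Wishart matrices and Hurwitz numbers}, Ann. Inst. Henri Poincar\'e D 8 (2021).

\bibitem{DE} P. Diaconis and S. N. Evans, \emph{Linear functionals of eigenvalues of random matrices}, Trans. Amer. Math. Soc. 353 (2001).

\bibitem{DS} P. Diaconis and M. Shahshahani, \emph{On the eigenvalues of random matrices}, J. Appl. Probab. 31A (1994).

\bibitem{Dijk} R. Dijkgraaf, \emph{Mirror symmetry and elliptic curves}, in The Moduli Space of Curves, Progr. Math. 129, Birkh\"auser, 1995.

\bibitem{GM} E. Goujard and M. M\"oller, \emph{Counting Feynman-like graphs: quasimodularity and Siegel--Veech weight}, arXiv:1609.01658.

\bibitem{GGN} I. P. Goulden, M. Guay-Paquet and J. Novak, \emph{Monotone Hurwitz numbers and the HCIZ integral}, Ann. Math. Blaise Pascal 21 (2014).

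\bibitem{GT} D. J. Gross and W. Taylor, \emph{Two-dimensional QCD is a string theory}, Nuclear Phys. B 400 (1993).

\bibitem{HIL} M. A. Hahn, J.-W. van Ittersum and F. Leid, \emph{Triply mixed coverings of arbitrary base curves: quasimodularity, quantum curves and a mysterious topological recursion}, Ann. Inst. Henri Poincar\'e D 9 (2022).

\bibitem{HL} M. A. Hahn and D. Lewa\'nski, \emph{Tropical Jucys covers}, arXiv:1808.01383.

\bibitem{Koike} K. Koike, \emph{On the decomposition of tensor products of the representations of the classical groups: by means of the universal characters}, Adv. Math. 74 (1989).

\bibitem{LT} A. Lascoux and J.-Y. Thibon, \emph{Vertex operators and the class algebras of symmetric groups}, J. Math. Sci. 121 (2004).

\bibitem{LM} T. Lemoine and M. Ma\"ida, \emph{Gaussian measure on the dual of $\mathrm U(N)$, random partitions, and topological expansion of the partition function}, Ann. Probab. 53 (2025).

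\bibitem{Novak:Complex} J. Novak, \emph{On the complex asymptotics of the HCIZ and BGW integrals}, arXiv:2006.04304.

\bibitem{Novak} J. Novak, \emph{Hypergeometric functions of random matrices and quasimodular forms}, arXiv preprint, 2024.

\bibitem{Novak:Spherical} J. Novak, \emph{Quasimodular asymptotics of spherical integrals}, preprint, 2025.

\bibitem{Stanley} R. P. Stanley, \emph{Enumerative Combinatorics, Volume 1}, second edition, Cambridge University Press, 2012.

\end{thebibliography}

\end{document}
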